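# Learning SYK Hamiltonians from Approximate Ground States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the couplings of the quartic Sachdev–Ye–Kitaev (SYK) Hamiltonian can be recovered from a state that is only promised to have low energy. Known algorithms for SYK require exact Gibbs states at a fixed positive temperature, and for classical spin glasses the task is impossible. We show that low energy is enough. For each $\varepsilon>0$ there is $\delta>0$ such that, with high probability over the disorder, *every* state within $\delta n$ of the ground energy determines the couplings to relative error $\varepsilon$. They can be found in polynomial time from $O(n^3/\varepsilon^2)$ copies, and the exponent $3$ is optimal. The same algorithm works for every state of nearly minimal free energy at any bounded temperature, which need not be known. The proof rests on a rigidity theorem for the quartic expectations of all such states.

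## 1 Introduction

Hamiltonian learning asks for the interactions of a many-body system, given copies of a state into which the system has settled. Most rigorous results take this state to be a Gibbs state [AAKS21, HKT22, BLMT24]. Anshu, Arunachalam, Chen and Hwang [AACH26] recently brought this theory to the SYK model [SY93, MS16],
$$
H=H(g)=\sigma_n\sum_{I\subseteq[n],\,|I|=4}g_I\Gamma_I,\qquad \sigma_n=\sqrt{6/n^3}.
$$
Here $n$ is even, the Majorana operators obey $\{\psi_i,\psi_j\}=2\delta_{ij}$, and $\Gamma_I$ is their ordered product over $I$. The $m=\binom n4$ couplings $g_I$ are independent standard Gaussians.

Those authors showed that $n^{O(1+\beta^2)}$ copies suffice at inverse temperature $\beta$. For small $\beta$ they also gave a quasipolynomial-time algorithm, based on the fact that the thermal expectations of the $\Gamma_I$ are nearly proportional to $g$. Schmidhuber and Zlokapa [SZ26] then reached polynomial time at every known constant $\beta$, using $\widetilde O_\beta(n^{5+2c})$ copies for relative error $n^{-c}$, $0<c<1$. Both analyses use the explicit dependence of the Gibbs state on $g$, and both fix $\beta$ as $n$ grows. We ask whether the Gibbs form matters at all:

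> *Does every state of nearly minimal energy reveal the SYK Hamiltonian?*

There are two reasons to expect that it does not. First, cooling usually destroys information. Worst-case Hamiltonian learning needs $e^{\Omega(\beta)}$ copies [HKT22], and a ground state of the classical four-spin glass is an $n$-bit string, which cannot specify $\Theta(n^4)$ couplings.

Second, a bound on the energy is a weak promise, although it is the natural one for a cooling or variational procedure. An energy window of width $\delta n$ contains exponentially many orthogonal states. The input may be any superposition of them, chosen by an adversary who knows $g$.

Nevertheless, the answer is yes.

### 1.1 Main result

Write $\omega(X)$ for the expectation of $X$ in a state $\omega$, and $S(\omega)$ for its von Neumann entropy. With $d_n=2^{n/2}$, the free energy at temperature $\tau\ge0$ is
$$
\mathcal F_\tau(\omega)=\omega(H)+\tau\bigl(\log d_n-S(\omega)\bigr).
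$$
Call $\omega$ a *$(\tau,\delta)$-equilibrium* if $\mathcal F_\tau(\omega)\le\min\mathcal F_\tau+\delta n$. At $\tau=0$ this says only that $\omega(H)\le E_0+\delta n$, where $E_0$ is the ground energy.

**Learning without a Gibbs state.** One algorithm handles all these states.

**Theorem 1.1 (Learning from approximate equilibria).** *Fix $\tau_0\ge0$ and $\varepsilon\in(0,1/2]$. There is $\delta>0$ such that the following holds for all large $n$ and all $\zeta\in(0,1/2)$. An algorithm, which is not given $\tau$, uses*
$$
N=O\bigl((1+\tau_0)^2\,n^3\varepsilon^{-2}\log(1/\zeta)\bigr)
$$
*copies of its input and $\mathrm{poly}(N)$ time. With probability $1-O_{\varepsilon,\tau_0}(e^{-n})$ over $g$, for every $\tau\in[0,\tau_0]$ and every $(\tau,\delta)$-equilibrium given as input, its output satisfies*
$$
\|\hat g-g\|_2\le\varepsilon\sqrt m
$$
*with probability at least $1-\zeta$ over the measurements.*

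The constant in $N$ is absolute, and $\Omega(n^3)$ copies are necessary (Proposition 7.3). In particular, the theorem covers Gibbs states uniformly over $\beta\in[1/\tau_0,\infty]$, however $\beta$ depends on $n$.

**Rigidity of the quartic expectations.** Regard $h\in\mathbb R^m$ as an antisymmetric tensor $h_{ijkl}$. Let $\|h\|_{2|2}$ be its operator norm as a matrix with rows $(i,j)$ and columns $(k,l)$. Typically $\|g\|_{2|2}=O(n)$.

**Theorem 1.2 (Rigidity).** *Fix $\tau_0\ge0$ and $\eta>0$. There is $\delta>0$ such that, with probability $1-O_{\eta,\tau_0}(e^{-n})$, every $(\tau,\delta)$-equilibrium $\omega$ with $\tau\le\tau_0$ satisfies*
$$
\Bigl|\omega(H(h))-\frac{\langle h,g\rangle}{\|g\|_2^2}\,\omega(H)\Bigr|\le\eta\,\|h\|_{2|2}\qquad\text{for all }h\in\mathbb R^m.
$$

The vector $h$ may depend on both $g$ and $\omega$. Thus $\mu(\omega)=(\omega(\Gamma_I))_I$ is nearly a multiple of $g$ in the norm dual to $\|\cdot\|_{2|2}$.

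**Remark 1.3 (Rescaling is not enough).** The Euclidean version is false. The Fock vacuum has $\|\mu\|_2^2=\binom{n/2}2$. Mixing it into a ground state, with weight either $0$ or $c\delta$, gives a $(0,\delta)$-equilibrium with $\|\mu\|_2=\Omega(\delta n)$. The projection of $\mu$ onto $g$ has length only $O(\sqrt n)$. So the vector $\mu$, from which the earlier algorithms start, can be almost orthogonal to $g$.

### 1.2 Proof overview

#### 1.2.1 From correlations to commutators

Let $\mathcal L=[H,\cdot]$. In a ground state, the energy-lowering part $a_i$ of $\psi_i$ annihilates the state. If $\psi_i$ has no weight at frequency zero, then for every $B$,
$$
\omega(\psi_iB)=\omega(\{a_i,B\}).\tag{1.1}
$$
Three uses of (1.1) turn $\omega(\psi_i\psi_j\psi_k\psi_l)$ into fully nested commutators and anticommutators, plus terms that are small in the dual norm. We only need (1.1) approximately and on average over $i$, with $a_i=p(\mathcal L)\psi_i$ for a polynomial $p$.

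#### 1.2.2 Nested commutators see only the couplings

A fully nested commutator is a sum of trees of coupling tensors with four free indices. We show that its antisymmetrized expectation is nearly parallel to $g$ in *every* state. To do so we compute its squared length using two replicas. Contractions between the replicas are suppressed by anticommutation, and orthogonal invariance determines the rest.

#### 1.2.3 Finding the annihilators

No unitary or dissipative process can lower the energy of an approximate ground state extensively. As $n\to\infty$, this forces the spectral measure of the $\psi_i$ onto $[0,\infty)$. An operator form of the Schwinger–Dyson equation excludes an atom at zero, which gives (1.1). At positive temperature we instead compare $\omega$ with Gibbs states of slightly perturbed Hamiltonians.

#### 1.2.4 Completing the analysis

The algorithm estimates $\mu$ by weak collective measurements. It then minimizes the estimated energy of $H(h)$ over all $h$ whose two norms $\|h\|_2$ and $\|h\|_{2|2}$ are no larger than those of a typical instance. This is a semidefinite program, and Theorem 1.2 places its optimum near $g$.

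## 2 Discussion

The relation between $\mu$ and $g$ in exact Gibbs states was studied rigorously in [AACH26, SZ26] and diagrammatically by Swingle [Swi26]. He [He26] derived the Schwinger–Dyson equation at every fixed temperature and determined the limit of $E_0/n$. These results do not describe individual low-energy states.

For local Hamiltonians, recovery from an eigenstate or a stationary state was proposed in [QR19, BAL19]. The efficiency of those methods depends on the gap of a correlation or constraint matrix. Learning from thermal metastable states, at positive temperature, is studied in [WYC26, Yan26].

**The context of our results.** Several of our tools have precedents.

- Bounding SYK commutators by discarding fermionic signs and passing to commuting variables is due to Cai, Zhan and Zlokapa [CZZ26]. We use a version in the Hermite basis, which allows us to subtract means.
- Lemma 3.1 follows the sum-of-squares certificate of Hastings and O'Donnell [HO22].
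- The characterization of ground states by $\omega(a^\dagger[H,a])\ge0$ is classical, as is the KMS identity (6.6) [BR97].
- Measuring many observables gently through a noisy collective pointer appears in [AR19, Sin25].

The new steps are the reduction to nested commutators, their evaluation in arbitrary states, and the proof of (1.1) from an energy bound alone.

**Barriers to higher accuracy.** Theorem 1.1 reaches any fixed relative error. For exact Gibbs states at a fixed temperature, [AACH26, SZ26] reach inverse-polynomial error, which we do not. Our $\delta$, and the threshold for $n$, come from a compactness argument and are not explicit.

Some error floor is unavoidable. If $g'$ is an independent copy of $g$, then a ground state of $H(\sqrt{1-\delta}\,g+\sqrt\delta\,g')$ is typically a $(0,O(\delta))$-equilibrium for $g$. Hence no algorithm can beat error of order $\sqrt\delta$. We leave open the sharp rate, interaction orders above four, and excited eigenstates.

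## 3 Preliminaries

### 3.1 Definitions

For a tensor, $|u|$ is the Euclidean norm of all its entries. For four-index tensors we also use the operator norm $\|u\|_{1|3}$ of one index against the other three, and $\|u\|_{\rm inj}=\sup|u(x,y,z,w)|$ over unit vectors. They satisfy
$$
|u|\le\sqrt n\,\|u\|_{1|3}\le n\,\|u\|_{2|2}.
$$
For real antisymmetric $u$ put $H_u=\frac1{24}\sum u_{ijkl}\psi_i\psi_j\psi_k\psi_l$. Then $H=H_J$ with $J=\sigma_ng$. Call such a tensor $u$ *flat* if $\|u\|_{2|2}\le n^{-1/2}$. A flat tensor has $\|u\|_{1|3}\le1$ and $|u|\le\sqrt n$.

For a family of operators $X=(X_\alpha)$, define
$$
\|X\|_c=\Bigl\|\sum_\alpha X_\alpha^\dagger X_\alpha\Bigr\|^{1/2},\qquad\|X\|_{rc}=\|X\|_c+\|X^\dagger\|_c.
$$
If $M$ is a matrix with scalar or operator entries, then $\|MX\|_c\le\|M\|\,\|X\|_c$. For every state,
$$
|\omega(X)|\le\|X\|_c,\qquad\Bigl|\sum_\alpha\omega(X_\alpha Y_\alpha)\Bigr|\le\|X^\dagger\|_c\|Y\|_c.
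$$
Constants $c,C$ may depend on the diagrams under discussion, but never on $n$, $g$, the state or a flat tensor.

### 3.2 Standard results

We use three known facts.

1. **Commutation index** [ACKK25, Theorem II.1]. For fixed even $q$ and every state,
$$
\sum_{|A|=q}|\omega(\Gamma_A)|^2\le C_qn^{q/2}.\tag{3.1}
$$
2. **Gaussian Poincaré inequality in $L^q$** [Pis86]. For a polynomial $f$ in independent standard Gaussians and $q\ge2$,
$$
\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\bigl\||\nabla f|\bigr\|_{L^q}.\tag{3.2}
$$
3. **Moment problems** [Sch17]. Suppose $\gamma_0=1$, the matrix $(\gamma_{j+k})$ is positive semidefinite, and $\gamma_{2k}\le C^{2k}(2k)!$. Then the $\gamma_k$ are the moments of a unique probability measure, and this measure has a finite exponential moment. It is supported on $[0,\infty)$ if $(\gamma_{j+k+1})$ is also positive semidefinite. Polynomials are dense in $L^2$ of any measure on $\mathbb R$ with a finite exponential moment.

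**Lemma 3.1.** *Let $u$ be flat. For $1\le r\le4$, let $U^{(r)}$ be the family obtained by leaving the first $r$ indices of $u$ free and contracting the others with Majoranas. For example, $U^{(1)}_i=\sum_{jkl} u_{ijkl}\psi_j\psi_k\psi_l$. Then $U^{(r)\dagger}=\pm U^{(r)}$ and $\|U^{(r)}\|_c\le3\sqrt n$.*

*Proof.* The claim about adjoints follows from antisymmetry. For $r=2,3,4$ the norm is at most $n\|u\|_{2|2}$, $\sqrt n\|u\|_{1|3}$ and $|u|$, respectively.

In the Wick expansion of $(U_i^{(1)})^2$, the terms with zero or two contractions vanish by antisymmetry. Those with one contraction give nine times the quartic part of $\sum_j(U_{ij}^{(2)})^2$, which has no quadratic part. Comparing traces fixes the scalar term:
$$
U_i^{(1)\dagger}U_i^{(1)}=9\sum_jU_{ij}^{(2)\dagger}U_{ij}^{(2)}-12\sum_{jkl}u_{ijkl}^2.
$$
Summing over $i$ proves the case $r=1$. ∎

## 4 Tree expansion and comparison with commuting variables

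### 4.1 Trees and forests

A *tree* is a finite tree with at least one edge, whose nodes have degree four (*vertices*) or one (*leaves*). The edges at each vertex are ordered. Each leaf is marked *free* or *Majorana*. A *forest* is a disjoint union of trees, with an ordering of its free leaves and an ordering of all its Majorana leaves. The latter may interleave the components.

A forest $F$ defines a family of operators indexed by its free leaves. Put an index in $[n]$ on each edge, the tensor $J$ at each vertex, and $\psi$ at each Majorana leaf. Let each free leaf fix the index of its edge. Multiply the Majoranas in the given order and sum over the remaining indices.

A component is *closed* if it has no free leaf. The *weight* $w(F)$ counts $2$ for each closed component and $1$ for every other component. A tree has an even number of leaves, so its fermionic parity is that of its number of free leaves.

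A *combination* will mean a finite linear combination with coefficients independent of $n$. We use three rules.

- **(F1)** Adjoints and products of forests are forests. Contracting free leaves from two different components joins those components.
- **(F2)** The graded commutator of two trees is a combination of trees carrying the free leaves of both. Here "graded" means the anticommutator if both are odd, and the commutator otherwise.
- **(F3)** Exchanging adjacent Majorana leaves from different components changes the sign and adds twice a forest in which those components are joined. That forest has smaller weight.

Both (F2) and (F3) follow from $\{\psi_a,\psi_b\}=2\delta_{ab}$. In (F2), the Leibniz rule contracts exactly one Majorana from each tree. We never normal-order, so no cycle is created.

For example,
$$
\mathcal L\psi_i=-\tfrac13\sum_{bcd}J_{ibcd}\psi_b\psi_c\psi_d.\tag{4.1}
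$$
Hence $\mathcal L^k\psi$ is $(-1/3)^k$ times a sum of $(2k-1)!!$ trees, each with $k$ vertices and one free leaf.

### 4.2 Norm bounds

We first evaluate trees on ordinary vectors.

**Lemma 4.1.** *Let $\Lambda\ge1$. In a tree with $v$ vertices and weight $w$, put at each vertex a symmetric or antisymmetric tensor $A$ with $n\|A\|_{\rm inj}\le\Lambda$ and $\sqrt n\|A\|_{2|2}\le\Lambda$. Put a real vector of length at most $\sqrt n$ at each Majorana leaf. Edges may carry orthogonal projections.*

*(a) The resulting tensor has Euclidean norm at most $\Lambda^vn^{w/2}$. If there are at least two free leaves, its operator norm, with one free index against the others, is at most $\Lambda^v$.*

*(b) If an edge on a path between two free leaves carries a matrix $P$, the Euclidean norm is at most $\Lambda^v|P|$. If instead a vertex on such a path carries an arbitrary tensor $Z$, it is at most $\Lambda^vn|Z|$.*

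*Proof.* Cutting an edge leaves two branches. We claim that a branch with $v$ vertices and no free leaf is a vector of length at most $\Lambda^v\sqrt n$. We also claim that a branch with free leaves is a matrix, with the cut index against the free indices, of norm at most $\Lambda^v$.

Argue by induction, looking at the three sub-branches of the vertex nearest the cut. If three or two of them lack free leaves, use $\|A\|_{\rm inj}\le\Lambda/n$. If one does, use $\|A\|_{2|2}\le\Lambda/\sqrt n$. If none does, use $\|A\|_{1|3}\le\Lambda$.

For (a), cut any edge of a closed tree, and otherwise the edge at a free leaf. For (b), contract $P$ or $Z$ with the surrounding branches. Both branches at $P$, and at least two at $Z$, have free leaves. ∎

Let $J^+$ be the *symmetric* tensor with entries $\sigma_ng_{\{i,j,k,l\}}$ on distinct indices and zero elsewhere. Let $(J',J'^+)$ be an independent copy of $(J,J^+)$. From now on, $\Lambda\ge1$ is the least number for which all four tensors satisfy the hypothesis of Lemma 4.1. The usual net argument for Gaussian tensors gives
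$$
\|\Lambda\|_{L^q}\le C\bigl(1+\sqrt{q/n}\bigr).\tag{4.2}
$$
By this and the chi-square tail bound, there is an absolute $C_\star$ such that, for large $n$ and with probability at least $1-e^{-n}$,
$$
\|g\|_{2|2}\le C_\star n,\qquad\bigl|\|g\|_2^2-m\bigr|\le m/n.\tag{4.3}
$$

Consider a polynomial $P$ in the Gaussians whose coefficients are $D\times D$ matrices. Say that a scalar polynomial $P^+$ *dominates* $P$ if each Hermite coefficient of $P^+$ is at least the norm of the corresponding coefficient of $P$. Products of Hermite polynomials have nonnegative Hermite coefficients. Domination is therefore preserved by sums, products, tensor products and adjoints. It is also preserved by subtracting the means of both polynomials.

Now let $P$ be a block matrix with $s$ block rows, dominated entrywise by a scalar matrix $P^+$. Comparing constant Hermite coefficients gives, for integers $p\ge1$,
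$$
\mathbb E\|P\|^{2p}\le\mathbb E\operatorname{tr}(PP^\dagger)^p\le D\,\mathbb E\operatorname{tr}(P^+P^{+\top})^p\le sD\,\mathbb E\|P^+\|^{2p}.\tag{4.4}
$$
A forest $F$ is dominated by the tensor $F^+$ obtained by replacing $J$ with $J^+$ and $\psi$ with the all-ones vector.

**Lemma 4.2 (Forest bounds).** *There is an absolute $C_0$ with the following property. For each forest $F$ with $v<n$ vertices, with probability at least $1-2e^{-2n}$,*
$$
\|F\|_c\le C_0^{v+1}n^{w(F)/2}.
$$
*On the same event, if $F$ is a tree with at least two free leaves, the block matrix $(F_{i,\alpha})$ has norm at most $C_0^{v+1}$. Here $i$ is one free index and $\alpha$ collects the others.*

*Proof.* Apply (4.4) to the row $(F_\alpha^\dagger)$ or to the block matrix, with $p=\lceil n/(v+1)\rceil$. We have $(nd_n)^{1/2p}\le2^{v+1}$ and $2pv\le4n$. Lemma 4.1(a) and (4.2) give the stated bounds in $L^{2p}$. Markov's inequality, at a further cost of $e^{v+1}$, finishes the proof. ∎

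In particular, there is an absolute $C_1$ such that, for each fixed $k$ and with high probability,
$$
\|\mathcal L^k\psi\|_c\le C_1^k\,k!\,\sqrt n.\tag{4.5}
$$

### 4.3 Averaging over the spine

Take a tree $T$ with at least two free leaves, and cut off all maximal branches that have no free leaf. What remains is the *spine* $\mathcal S$, and the cut edges are its *slots*. Thus
$$
T_{\mathbf i}=\sum_\alpha\mathcal S_{\mathbf i,\alpha}F_\alpha.\tag{4.6}
$$
The spine is a scalar tensor. The forest $F$ has one component per slot, and each component has exactly one free leaf.

The next lemma replaces a pair of contracted spines by its mean, even though the branches depend on the same disorder.

**Lemma 4.3 (Spine averaging).** *Let $\mathcal S,\mathcal S'$ be spines with the same number of free leaves, and put $B_{\alpha\alpha'}=\sum_{\mathbf i}\mathcal S_{\mathbf i,\alpha}\mathcal S'_{\mathbf i,\alpha'}$. Let $G_{\alpha\alpha'}$ be a forest, or a tensor product of two forests, whose components each have one free leaf. Any vertex may carry $J'$ in place of $J$. Then*
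$$
\Bigl(\mathbb E\Bigl\|\sum_{\alpha,\alpha'}(B_{\alpha\alpha'}-\mathbb EB_{\alpha\alpha'})G_{\alpha\alpha'}\Bigr\|^{2n}\Bigr)^{1/2n}\le C\sqrt n.
$$
*Consequently the operator norm is at most $eC\sqrt n$, except with probability $e^{-2n}$.*

*Proof.* View $B^+$ as a multilinear form in the slots. The operator is dominated by $(B^+-\mathbb EB^+)(G^+)$, and $G^+$ is a tensor product of vectors of length at most $\Lambda^C\sqrt n$. By (4.2), (4.4) and Hölder's inequality, it suffices to prove
$$
\Bigl\|\sup_x|B^+(x)-\mathbb EB^+(x)|\Bigr\|_{L^{4n}}\le C\sqrt n,\tag{4.7}
$$
where $x$ ranges over tuples of vectors of length $\sqrt n$.

Fix $x$. Differentiating in a unit direction of the Gaussians replaces one vertex at a time by a tensor of norm at most $\sqrt{24}\,\sigma_n$. Apply Lemma 4.1(b) to the spine containing that vertex, and Lemma 4.1(a) to the other spine. This gives
$$
|\nabla B^+(x)|\le C\Lambda^C\,n\sigma_n\sqrt n\le C\Lambda^C.
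$$
So (3.2) proves (4.7) for a single $x$. The supremum of a multilinear form is at most twice its maximum over a suitable net of $e^{Cn}$ tuples. Taking this maximum costs only a constant factor in $L^{4n}$. ∎

Our first application is an operator form of Gaussian integration by parts. Let $\psi_{[ibcd]}$ be the signed average of the $24$ orderings of $\psi_i\psi_b\psi_c\psi_d$.

**Lemma 4.4.** *For each $k\ge1$, with probability at least $1-e^{-2n}$,*
$$
\Bigl\|3\sum_i\{\mathcal L^k\psi_i,\mathcal L\psi_i\}+\sigma_n^2\sum_{j=0}^{k-1}\sum_{ibcd}\bigl\{\mathcal L^j[\psi_{[ibcd]},\mathcal L^{k-1-j}\psi_i],\,\psi_b\psi_c\psi_d\bigr\}\Bigr\|\le C_k\sqrt n.\tag{4.8}
$$

*Proof.* By (4.1), the first term equals $-P$, where
$$
P=\sum_{ibcd}J_{ibcd}\{\mathcal L^k\psi_i,\psi_b\psi_c\psi_d\}.
$$
Call the displayed factor $J$ the root. Form $P'$ by replacing the root and one of the other $k$ factors $J$ with $J'$, and summing over the $k$ choices. Since $\mathbb E[J'_{ibcd}H_{J'}]=\sigma_n^2\psi_{[ibcd]}$, the second term of (4.8) is $\mathbb E_{J'}P'$.

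For any $X$,
$$
\{X,\psi_b\psi_c\psi_d\}=\{X,\psi_b\}\psi_c\psi_d-\psi_b\{X,\psi_c\}\psi_d+\psi_b\psi_c\{X,\psi_d\}.\tag{4.9}
$$
Hence $P$ and $P'$ are combinations of expressions $\sum BG$ as in Lemma 4.3. One spine comes from a tree with two free leaves. The other is the root, with two slots.

Replace every $B$ by $\mathbb EB$, at a total cost of $C_k\sqrt n$ in $L^{2n}$. In a term of $P$, Gaussian integration by parts pairs the root with each vertex of the other spine in turn. This gives exactly the terms of $P'$ whose second $J'$ lies on that spine. In the remaining terms of $P'$, the tensor $B$ is linear in $J'$, so $\mathbb EB=0$.

The two replaced expressions therefore coincide, and $\|P-P'\|$ is at most $C_k\sqrt n$ in $L^{2n}$. Apply Jensen's inequality in $J'$, and then Markov's inequality. ∎

**Good sequences.** Equation (4.3) and Lemmas 4.2–4.4 give a countable list of estimates on $g$. From Lemma 4.3 we list only the instances without $J'$. For large $n$, each estimate fails with probability at most $e^{-n}$.

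A sequence of instances with $n\to\infty$ is *good* if each listed estimate holds eventually along it. In Sections 5–6.3 we work along a good sequence and suppress the sequence index. The symbol $\mathbb E$ continues to denote an average over random disorder.

## 5 Trees with four free leaves

Anticommutation improves the forest bound when we take an expectation.

**Lemma 5.1.** *If some component of a forest $F$ has exactly one free leaf, then every state satisfies $|\omega(F)|\le Cn^{w(F)/2-1/4}$.*

*Proof.* Let $X_a$ be that component, let $Y_\alpha$ be the rest of the forest, and put $w=w(F)$. By (F3), $F_{a,\alpha}$ equals $\pm X_aY_\alpha$ plus a combination of forests of weight at most $w-1$. By Lemma 4.2, those contribute at most $Cn^{(w-1)/2}$.

Let $M_{ab}=\omega(X_aX_b^\dagger)$. Since $(\omega(X_b^\dagger X_a))_{ab}$ is positive semidefinite,
$$
0\preceq M\preceq\bigl(\omega(\{X_a,X_b^\dagger\})\bigr)_{ab}.
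$$
By (F2) and Lemma 4.2, the last matrix has Euclidean norm at most $C\sqrt n$. Bessel's inequality for the inner product $\omega(A^\dagger B)$ now gives
$$
\sum_{a,\alpha}|\omega(X_aY_\alpha)|^2\le\|M\|\,\|Y\|_c^2\le Cn^{w-1/2}.\qquad∎
$$

**Proposition 5.2.** *Let $T$ be a tree with four free leaves. For every state $\omega$, the antisymmetrization of $\omega(T)$ is within Euclidean distance $Cn^{1/4}$ of a multiple of $J$. In particular, for every flat $u\perp J$,*
$$
\Bigl|\sum_{ijkl} u_{ijkl}\,\omega(T_{ijkl})\Bigr|\le Cn^{3/4}.
$$

*Proof.* Decompose $T$ as in (4.6), with $\ell$ slots. The number $\ell$ is even. If $\ell=0$ then $T=\pm J$, so assume $\ell\ge2$.

Let $\mathcal A(x)$ be the antisymmetrized spine with vectors $x=(x_1,\dots,x_\ell)$ in its slots. We extend all multilinear forms linearly to complex tensors. Then the antisymmetrization of $\omega(T)$ is $\mathcal A(W)$, where $W=\omega(F)$.

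**Reduction to a deterministic form.** Define
$$
\lambda(x)=\frac{\mathbb E\langle\mathcal A(x),J\rangle}{\mathbb E|J|^2},\qquad Q(x,y)=\mathbb E\bigl\langle\mathcal A(x)-\lambda(x)J,\ \mathcal A(y)-\lambda(y)J\bigr\rangle.
$$
Note that $\mathbb E|J|^2=(6+o(1))n$. On vectors of length $\sqrt n$, Lemma 4.1 gives $|\lambda|\le C$ and $|Q|\le Cn$.

The covariance of $J$ is an antisymmetrized product of Kronecker deltas. Wick's formula therefore writes each of $\lambda$ and $Q$ as a sum over pairings $\pi$ of its slots. Each term is a coefficient, $\lambda_\pi$ or $Q_\pi$, times the product of the inner products of the paired vectors.

To isolate one coefficient, put the vector $\sqrt n\,e_a$ in both slots of the $a$-th pair. All other pairings then contribute zero. This shows that
$$
|\lambda_\pi|\le Cn^{-\ell/2},\qquad|Q_\pi|\le Cn^{1-\ell}.\tag{5.1}
$$
Contracting pairs of free leaves of $F$ produces a forest of the same weight $\ell$. Hence $|\lambda(W)|\le C$.

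Apply Lemma 4.3 to $\langle\mathcal A,\mathcal A\rangle$, with $G=F^\dagger\otimes F$ evaluated in $\omega\otimes\omega$. Apply it also to $\langle\mathcal A,J\rangle$, and use (4.3) for $|J|^2$. We obtain
$$
|\mathcal A(W)-\lambda(W)J|^2=Q(\overline W,W)+O(\sqrt n).\tag{5.2}
$$
It remains to show that each pairing contributes $O(\sqrt n)$ to $Q(\overline W,W)$.

**Pairings that join the replicas.** Suppose $\pi$ pairs some $x$-slot with a $y$-slot. First contract the pairs internal to each side. The contribution is then $Q_\pi$ times the inner product of the expectations of two forests of weight $\ell$. Both forests still have a component with one free leaf. By Lemma 5.1 and (5.1), the contribution is at most $Cn^{1-\ell}n^{\ell-1/2}=C\sqrt n$.

**Pairings that do not.** Here the two full contractions have product $O(n^\ell)$, so it suffices to prove $|Q_\pi|n^\ell\le C\sqrt n$. We have $Q_\pi n^\ell=Q(x,y)$, where $x$ and $y$ consist of scaled coordinate vectors from disjoint index sets $K$ and $K'$, each of size $\ell/2$.

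Let $V=[n]\setminus(K\cup K')$. Define $\mathcal A_V$ by restricting every spine edge other than the slots to $V$, and let $J_V$ be the restriction of $J$ to $V^4$. Restrict one edge at a time and use Lemma 4.1(b). This changes $\mathcal A(x)$, $\mathcal A(y)$ and $J$ by tensors of norm at most $C\Lambda^C$. It therefore changes their expected inner products by $O(\sqrt n)$.

Given $J_V$, the tensors $\mathcal A_V(x)$ and $\mathcal A_V(y)$ are independent. Indeed, the other couplings in the first meet $K$ but not $K'$, and those in the second meet $K'$ but not $K$.

Only a spine vertex without slots uses $J_V$. Each of the four branches at such a vertex contains a free leaf, so there is at most one such vertex. Thus $\mathbb E[\mathcal A_V(x)\mid J_V]$ has degree at most one in $J_V$. It is also equivariant under the orthogonal group of $\mathbb R^V$, which preserves the law of the disorder and fixes $x$.

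Antisymmetric four-tensors form a nontrivial, absolutely irreducible representation of this group. By Schur's lemma,
$$
\mathbb E[\mathcal A_V(x)\mid J_V]=\lambda_V(x)J_V
$$
for a deterministic scalar $\lambda_V(x)$, and likewise for $y$. Since $\mathbb E\langle\mathcal A(x)-\lambda(x)J,J\rangle=0$, we have $(\lambda_V(x)-\lambda(x))\,\mathbb E|J_V|^2=O(\sqrt n)$. Conditional independence now gives
$$
Q(x,y)=\bigl(\lambda_V(x)-\lambda(x)\bigr)\bigl(\lambda_V(y)-\lambda(y)\bigr)\mathbb E|J_V|^2+O(\sqrt n)=O(\sqrt n).
$$

So (5.2) is $O(\sqrt n)$. The last assertion follows from $|u|\le\sqrt n$. ∎

## 6 Rigidity at all temperatures

### 6.1 Balanced states suffice

We now make (1.1) precise.

**Definition 6.1.** A sequence of states is *balanced* if, for every $\eta>0$, there is a polynomial $p$, independent of $n$, with the following property. For large $n$ and all families $B=(B_i)_{i\in[n]}$, the operators $a_i=p(\mathcal L)\psi_i$ satisfy
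$$
\Bigl|\sum_i\omega\bigl(\psi_iB_i-\{a_i,B_i\}\bigr)\Bigr|\le\eta\sqrt n\,\|B\|_{rc}.
$$

**Proposition 6.2.** *If $\omega$ is balanced, then $\omega(H_u)=o(n)$ for every sequence of flat tensors $u\perp J$.*

*Proof.* Let $X,D,Y,T$ denote combinations of trees with one, two, three and four free leaves, respectively. Write
$$
\Theta(F)=\sum_{ijkl} u_{ijkl}\,\omega(F_{ijkl}).
$$
Permuting the free indices of $F$ changes only the sign of $\Theta(F)$.

Letting $n\to\infty$ and then $\eta\to0$ in Definition 6.1 gives the following rule:

> **(R)** If $\|B\|_{rc}=O(\sqrt n)$ and $\sum_i\omega(\{X_i,B_i\})=o(n)$ for every $X$, then $\sum_i\omega(\psi_iB_i)=o(n)$.

We proceed in four steps.

*Step 1.* Proposition 5.2 gives $\Theta(T)=o(n)$. Also,
$$
|\Theta(D_{ij}D'_{kl})|\le\|u\|_{2|2}\|D^\dagger\|_c\|D'\|_c=O(\sqrt n).
$$

*Step 2: $\Theta(\psi_iY_{jkl})=o(n)$.* Take $B_i=\sum_{jkl} u_{ijkl}Y_{jkl}$. Then $\|B\|_{rc}\le\|u\|_{1|3}\|Y\|_{rc}=O(\sqrt n)$. By (F2), $\{X_i,Y_{jkl}\}$ has type $T$. Apply (R) and Step 1.

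*Step 3: $\Theta(\psi_i\psi_jD_{kl})=o(n)$.* Take $B_i=\sum_{jkl} u_{ijkl}\psi_jD_{kl}$. The row $(\psi_j)_j$ has norm $\sqrt n$, so
$$
\|B\|_c\le\sqrt n\,\|u\|_{2|2}\|D\|_c=O(\sqrt n).
$$
For the adjoint, write $D_{kl}^\dagger\psi_j=\psi_jD_{kl}^\dagger+[D_{kl}^\dagger,\psi_j]$. Bound the first term in the same way, and the second as in Step 2. Finally,
$$
\{X_i,\psi_jD_{kl}\}=\{X_i,\psi_j\}D_{kl}-\psi_j[X_i,D_{kl}].
$$
These two terms are covered by Steps 1 and 2, so (R) applies.

*Step 4: $\Theta(\psi_i\psi_j\psi_k\psi_l)=o(n)$.* Take $B=U^{(1)}$, which is bounded by Lemma 3.1. Expand $\{X_i,\psi_j\psi_k\psi_l\}$ by (4.9), and move the bare Majoranas to the left using (F2). Only terms of the forms $\psi\psi D$, $\psi Y$ and $T$ arise. Apply (R) once more.

The expression in Step 4 is $24\,\omega(H_u)$. ∎

### 6.2 Approximate ground states are balanced

**Proposition 6.3.** *If $\omega(H)\le E_0+o(n)$, then $\omega$ has a balanced subsequence.*

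*Proof.* Call a combination of closed trees *extensive*. Such an operator has norm $O(n)$, and $H$ is an example. Pass to a subsequence along which $E_0/n$ converges, as does the expectation of every product of operators $A/n$ with $A$ extensive.

**A commutative limit.** Consider bounded operator sequences modulo those tending to zero in norm. Let $\mathfrak C$ be the unital $C^*$-algebra generated there by the sequences $A/n$. By (F2), the commutator of two extensive operators is extensive, so $\|[A/n,A'/n]\|=O(1/n)$. Hence $\mathfrak C$ is commutative.

The limit of $\omega$ is thus a probability measure on the characters $\chi$ of $\mathfrak C$. The nonnegative element $(H-E_0)/n$ has mean zero. So this measure is supported on characters with $\chi((H-E_0)/n)=0$. Fix such a character.

**The spectral measure.** Let $\mathcal D$ be either $\mathrm i[A,\cdot]$, with $A$ Hermitian and extensive, or the Lindblad generator
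$$
\mathcal DZ=\tfrac12\sum_i\bigl(a_i^\dagger[Z,a_i]+[a_i^\dagger,Z]a_i\bigr),\qquad a_i=p(\mathcal L)\psi_i.
$$
In both cases $\mathcal D$ preserves extensive operators, and $e^{\theta\mathcal D}$ is unital and completely positive for $\theta\ge0$. Therefore
$$
0\preceq e^{\theta\mathcal D}(H-E_0)\preceq H-E_0+\theta\,\mathcal DH+C\theta^2n.
$$
Divide by $\theta n$, apply $\chi$, and let $\theta\downarrow0$. We find $\chi(\mathcal DH/n)\ge0$.

For the first kind of generator we may use both signs of $A$. By linearity,
$$
\chi(\mathcal LA/n)=0\qquad\text{for every extensive }A.\tag{6.1}
$$
Since $\mathcal L(Z^\dagger)=-(\mathcal LZ)^\dagger$, it follows that
$$
\chi\Bigl(\frac1n\sum_i(\mathcal L^j\psi_i)^\dagger\mathcal L^k\psi_i\Bigr)=\gamma_{j+k}\tag{6.2}
$$
depends only on $j+k$. This matrix is positive semidefinite.

For the Lindblad generator, $\mathcal DH=\frac12\sum_i\bigl(a_i^\dagger\mathcal La_i+(\mathcal La_i)^\dagger a_i\bigr)$. So $(\gamma_{j+k+1})$ is positive semidefinite too. By (4.5) and the moment theorem, the $\gamma_k$ are the moments of a unique probability measure $\nu_\chi$ on $[0,\infty)$. It has an exponential moment, bounded uniformly in $\chi$.

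**No atom at zero.** Let $s_k$ and $\tilde s_k$ be the moments of the symmetrizations of $\nu_\chi$ and of $\nu_\chi*\nu_\chi*\nu_\chi$, respectively. Divide the operator in (4.8) by $n$ and apply $\chi$. Since $(\mathcal L^k\psi_i)^\dagger=(-1)^k\mathcal L^k\psi_i$, the first term gives $-6s_{k+1}$.

Expand the second term by the Leibniz rule. Each resulting product has eight factors of the form $\mathcal L^r\psi$, two for each of the letters $i,b,c,d$. It is a combination of forests with four closed components.

By (F3), anticommuting two factors with different letters leaves an error with three closed components, whose norm is $O(n^3)$. The prefactor is $\sigma_n^2/n=6/n^4$. We may therefore compute as though factors with different letters anticommute.

Put $\Psi=\psi_b\psi_c\psi_d$. The inner commutator in (4.8) becomes $-\{\psi_i,\mathcal L^{k-1-j}\psi_i\}\Psi$. By (6.1), only the terms in which $\mathcal L^j$ acts entirely on $\Psi$ survive. Multiplicativity of $\chi$ and (6.2) give
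$$
\chi\Bigl(\frac1n\sum_i\{\psi_i,\mathcal L^r\psi_i\}\Bigr)=2s_r,\qquad\chi\Bigl(\frac1{n^3}\sum_{bcd}\{\mathcal L^j\Psi,\Psi\}\Bigr)=-2\tilde s_j.
$$
The minus sign comes from sorting the six factors into three pairs. We arrive at the Schwinger–Dyson recursion
$$
s_{k+1}=4\sum_{j=0}^{k-1}s_{k-1-j}\,\tilde s_j\qquad(k\ge1).\tag{6.3}
$$

Let $R$ and $\tilde R$ be the characteristic functions of the two symmetrized measures. Both are analytic in a strip around the real axis. Equation (6.3), together with $s_1=0$, equates the Taylor coefficients in
$$
R'(t)=-4\int_0^tR(t-t')\tilde R(t')\,dt'.\tag{6.4}
$$
Hence (6.4) holds for all $t$. Taking Laplace transforms at $z>0$ gives
$$
\widehat R(z)\bigl(z+4\widehat{\tilde R}(z)\bigr)=1,\qquad\widehat R(z)=\int\frac z{z^2+x^2}\,d\nu_\chi(x).\tag{6.5}
$$
Let $w_0=\nu_\chi(\{0\})$. Then $\widehat R(z)\ge w_0/z$ and $\widehat{\tilde R}(z)\ge w_0^3/z$. So $4w_0^4\le z^2$ for every $z>0$, and $w_0=0$.

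**The annihilators.** The measure $\nu_\chi$ depends weakly continuously on $\chi$, because its moments do and they determine it. Let $\nu$ be its average over $\chi$, and let $\check\nu$ be the reflection of $\nu$. Then $\nu$ is carried by $(0,\infty)$ and has an exponential moment.

Choose a real polynomial $p$ within $\eta/2$ of $\mathbf 1_{x<0}$ in $L^2(\nu+\check\nu)$. With $a_i=p(\mathcal L)\psi_i$,
$$
\frac1n\sum_i\omega(a_i^\dagger a_i)\to\int p^2\,d\nu,\qquad\frac1n\sum_i\omega\bigl((\psi_i-a_i)(\psi_i-a_i)^\dagger\bigr)\to\int(1-p)^2\,d\check\nu.
$$
Both limits are at most $\eta^2/4$. Now apply Cauchy–Schwarz to
$$
\psi_iB_i-\{a_i,B_i\}=(\psi_i-a_i)B_i-B_ia_i.\qquad∎
$$

### 6.3 Perturbed Gibbs states are balanced

**Proposition 6.4.** *Let $u$ be a sequence of flat tensors, let $t\to0$, and let $\beta_n\to\beta\in(0,\infty)$. The Gibbs states $\omega$ of $H+tH_u$ at inverse temperature $\beta_n$ have a balanced subsequence.*

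*Proof.* Put $\mathcal L'=[H+tH_u,\cdot]$ and $f_n(x)=(1+e^{\beta_nx})^{-1}$. Checking on matrix units in the energy eigenbasis gives the exact identity
$$
\omega(\psi_iB_i)=\omega(\{f_n(\mathcal L')\psi_i,B_i\}).\tag{6.6}
$$
Give operator families the inner product $\langle X,Y\rangle_\omega=\frac1{2n}\sum_i\omega(\{X_i^\dagger,Y_i\})$. For this inner product $\mathcal L'$ is self-adjoint. By Cauchy–Schwarz, it suffices to approximate $f_n(\mathcal L')\psi$ in $\|\cdot\|_\omega$ by $p(\mathcal L)\psi$, with $p$ independent of $n$.

Let $X$ be a tree with one free leaf. Move the four Majoranas of $H_u$, one at a time, to the right of $X_i$. This writes $[H_u,X_i]$ as a combination of terms $\sum_\alpha Y_{i,\alpha}U_\alpha^{(r)}$, where $Y$ is a tree with $1+r\ge2$ free leaves. Lemmas 3.1 and 4.2 give $\|[H_u,X]\|_c=O(\sqrt n)$, and the same argument applies to $X^\dagger$. Thus, for each polynomial $p$,
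$$
\|(\mathcal L'-\mathcal L)p(\mathcal L)\psi\|_\omega=O(|t|)\to0.\tag{6.7}
$$

Pass to a subsequence on which all the numbers $\langle\mathcal L^j\psi,\mathcal L^k\psi\rangle_\omega$ converge. By (6.7), the limits depend only on $j+k$. By (4.5), they are the moments of a measure $\nu$ with an exponential moment.

Fix $z\notin\mathbb R$. Polynomials are dense in $L^2((1+x^2)\nu)$, so we can make $(x-z)p(x)-1$ arbitrarily small in $L^2(\nu)$. By (6.7) and the bound $\|(\mathcal L'-z)^{-1}\|\le|\operatorname{Im}z|^{-1}$,
$$
\limsup\|p(\mathcal L)\psi-(\mathcal L'-z)^{-1}\psi\|_\omega\le\frac{\|(x-z)p-1\|_{L^2(\nu)}}{|\operatorname{Im}z|}.
$$
So every resolvent can be approximated.

The functions $(x-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Hence, for any $\eta>0$, some finite combination $f$ of them satisfies $|f_n(x)-f(x)|\le\eta(1+|x|)$ for all $x$ and all large $n$. Then
$$
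\|(f_n-f)(\mathcal L')\psi\|_\omega\le\eta\,(1+\|\mathcal L'\psi\|_\omega)\le C\eta.\qquad∎
$$

### 6.4 Proof of the rigidity theorem

*Proof of Theorem 1.2.* Enumerate the estimates of Section 4, starting with (4.3), and let $\mathcal E_k$ be the event that the first $k$ hold. Fix $\eta'>0$. We claim that for some $k$,
$$
|\omega(H_u)|\le\eta'n\tag{6.8}
$$
whenever $n\ge k$, $g\in\mathcal E_k$, $u\perp J$ is flat, and $\omega$ is a $(\tau,1/k)$-equilibrium with $\tau\le\tau_0$.

Otherwise choose a counterexample for each $k$. The instances form a good sequence, and we may assume that their temperatures converge.

If $\tau\to0$, then $\omega(H)\le E_0+\tau\log d_n+n/k=E_0+o(n)$. Propositions 6.3 and 6.2 give a contradiction.

Suppose the limiting temperature is positive. Let $t=k^{-1/2}$, and let $\omega^\pm$ be the Gibbs state of $H\pm tH_u$ at temperature $\tau$. This state minimizes $\rho\mapsto\mathcal F_\tau(\rho)\pm t\rho(H_u)$, so
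$$
\pm t\bigl(\omega^\pm(H_u)-\omega(H_u)\bigr)\le\mathcal F_\tau(\omega)-\mathcal F_\tau(\omega^\pm)\le t^2n.
$$
Hence
$$
\omega^+(H_u)-tn\le\omega(H_u)\le\omega^-(H_u)+tn.
$$
By Propositions 6.4 and 6.2, both bounds are $o(n)$ along a subsequence. This is again a contradiction, and (6.8) follows.

Take $\delta=1/k$. For large $n$, the event $\mathcal E_k$ fails with probability at most $ke^{-n}$. Given $h$, let $h_\perp$ be its projection orthogonal to $g$. By (4.3) and $\|h\|_2\le n\|h\|_{2|2}$, we have $\|h_\perp\|_{2|2}\le C\|h\|_{2|2}$. Applying (6.8) to a flat multiple of $h_\perp$ gives
$$
|\omega(H(h_\perp))|\le\eta'\sigma_nn^{3/2}\|h_\perp\|_{2|2}\le C\eta'\|h\|_{2|2}.
$$
Choose $\eta'=\eta/C$. ∎

## 7 Time-efficient algorithm

### 7.1 Signal and measurement

The multiple of $g$ in Theorem 1.2 is set by the energy, which we first bound away from zero.

**Lemma 7.1.** *There is an absolute $c_0\in(0,1)$ such that, with probability $1-O(e^{-n})$, every $\tau\ge0$ satisfies $\min\mathcal F_\tau\le-2c_0n/(1+\tau)$.*

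*Proof.* Let $\rho_\beta$ be the Gibbs state, with weights $q_b$ on the eigenvectors $|b\rangle$ of $H$. Consider the probability measure
$$
\nu=\frac1n\sum_{i,a,b}q_b\,|\langle a|\psi_i|b\rangle|^2\,\delta_{E_a-E_b}.
$$
For $k=1$, each summand with distinct indices in the second term of (4.8) equals $4$. Thus $\sum_i(\mathcal L\psi_i)^\dagger\mathcal L\psi_i=4n+O(\sqrt n)$, and $\int x^2d\nu\ge3$. By (4.5), $\int x^4d\nu\le C$. The Paley–Zygmund inequality gives $\nu(|x|\ge1)\ge c$.

Equation (4.1) gives $\sum_i\psi_i\mathcal L\psi_i=-8H$. Using $\nu(\{-x\})=e^{-\beta x}\nu(\{x\})$,
$$
-\frac8n\rho_\beta(H)=\int x\,d\nu=\int x\tanh(\beta x/2)\,d\nu\ge c\tanh(\beta/2).
$$
Now use $\min\mathcal F_\tau=\tau\int_0^{1/\tau}\rho_\beta(H)\,d\beta$, and continuity at $\tau=0$. ∎

The next lemma holds for arbitrary states. Its proof is in Appendix A.

**Lemma 7.2 (Estimating quartic expectations).** *For large $n$ and $N_0\ge n^3$, a circuit of size $\mathrm{poly}(N_0)$, acting on $2N_0$ copies of any state $\omega$, returns $\hat\mu$ with*
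$$
\mathbb E\|\hat\mu-\mu(\omega)\|_2^2\le Cm/N_0.
$$

### 7.2 Proof of the main theorem

*Proof of Theorem 1.1.* Put $e_0=c_0/(1+\tau_0)$ and $\eta=e_0\varepsilon^2/(32C_\star)$. Take $\delta\le e_0$ small enough for Theorem 1.2. Assume the conclusions of that theorem and of Lemma 7.1, as well as (4.3). Every admissible input then has $\omega(H)\le\mathcal F_\tau(\omega)\le-e_0n$.

**Measurements.** Run Lemma 7.2 independently $O(\log(1/\zeta))$ times. Keep the estimate whose median distance to the others is smallest. By Markov's and Hoeffding's inequalities, with probability at least $1-\zeta$,
$$
\|\hat\mu-\mu\|_2\le C\sqrt{m/N_0}.
$$

**Reconstruction.** Let
$$
\mathcal K=\{h\in\mathbb R^m:\ \|h\|_2^2\le(1+1/n)m,\ \ \|h\|_{2|2}\le C_\star n\}.
$$
Output a point $\hat g\in\mathcal K$ that minimizes $\sigma_n\langle\hat\mu,h\rangle$ over $\mathcal K$ to additive error $1$. This is a semidefinite program of polynomial size over a bounded set containing a unit ball, so it takes polynomial time.

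**Error bound.** Put $h=\hat g-g$ and $r=\|h\|_2/\sqrt m$, and suppose $r>\varepsilon$. Since $g\in\mathcal K$, we have $\sigma_n\langle\hat\mu,h\rangle\le1$. Hence, for an absolute $C_2\ge1$,
$$
\omega(H(h))\le1+\sigma_n\|\hat\mu-\mu\|_2\|h\|_2\le1+C_2\,nr\sqrt{n^3/N_0}.\tag{7.1}
$$
On the other hand, $\|\hat g\|_2^2\le\|g\|_2^2+2m/n$ implies $-2\langle h,g\rangle\ge\|h\|_2^2-2m/n$. For large $n$ this gives $-\langle h,g\rangle/\|g\|_2^2\ge r^2/4$. Since $\|h\|_{2|2}\le2C_\star n$, Theorem 1.2 yields
$$
\omega(H(h))\ge\tfrac14e_0nr^2-2C_\star\eta n\ge\tfrac3{16}e_0nr^2.\tag{7.2}
$$
Choose $N_0=\lceil(16C_2)^2n^3/(e_0\varepsilon)^2\rceil$. Then (7.1) and (7.2) give $e_0nr^2\le8$, which is false for large $n$. ∎

### 7.3 Optimality

**Proposition 7.3.** *Let $\omega_g$ be any family of states on $n$ Majoranas. A procedure that uses $N$ copies of $\omega_g$ and achieves $\|\hat g-g\|_2\le\sqrt m/2$ with overall probability at least $1/2$ has $N=\Omega(n^3)$.*

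*Proof.* A ball of radius $\sqrt m/2$ has volume at most $(2\pi e/4)^{m/2}$, and hence Gaussian measure at most $(e/4)^{m/2}$. Applying data processing to the success event gives
$$
I(g;\hat g)\ge\tfrac m4\log(4/e)-\log2.
$$
Holevo's bound gives $I(g;\hat g)\le N\log d_n=\frac12Nn\log2$. ∎

## Appendix A. Deferred proofs

*Proof of Lemma 7.2.* Write $N=N_0$.

**One weak measurement.** On a batch of $N$ copies, let $S_I$ be the sum of the $N$ copies of $\Gamma_I$. Prepare an integer register with amplitudes $\phi(y)\propto(1-y^2/N)_+^2$. Add $S_I$ to it coherently and measure the register. This takes $\mathrm{poly}(N)$ gates. The outcome is distributed as an outcome of $S_I$ plus independent centered noise of size at most $\sqrt N$.

Averaged over outcomes, the measurement multiplies the coherence between eigenvalues $s$ and $s'$ of $S_I$ by
$$
\sum_y\phi(y-s)\phi(y-s')=\mathbb E\,e^{\mathrm i\theta(s-s')}.
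$$
Here $\theta\in[-\pi,\pi]$ has the symmetric density $|\hat\phi(\theta)|^2/2\pi$. So the averaged channel applies the same random unitary $e^{\mathrm i\theta\Gamma_I}$ to every copy.

The second difference of $\phi$ has $\ell_2$ norm $O(1/N)$. Parseval's identity then gives $\mathbb E\theta^4\le C/N^2$. Hence $\mathbb E\theta^2\le C/N$ and $\kappa:=\mathbb E\cos2\theta\ge1-C/N$.

**The procedure.** Choose a uniformly random ordering $I_1,\dots,I_m$ of the quartets. Measure the first $\lceil m/2\rceil$ in sequence on one batch. Measure the others, in reverse order, on a second batch. By symmetry it suffices to analyze the first batch.

Let $k_t(I)$ count the times $s<t$ at which $\Gamma_{I_s}$ anticommutes with $\Gamma_I$. We have $k_t(I)\le n^3\le N$, so $\kappa^{-k_t(I)}\le C$. If the outcome at time $t$ is $y_t$, set
$$
\hat\mu_{I_t}=\kappa^{-k_t(I_t)}y_t/N.
$$

**The disturbance.** The mean squared error depends only on the marginal law of each outcome, so we may average over earlier outcomes. The state before step $t$ is then the mixture of $\omega_t^{\otimes N}$ over independent angles, where $\omega_1=\omega$ and
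$$
\omega_{t+1}=e^{\mathrm i\theta_t\Gamma_{I_t}}\,\omega_t\,e^{-\mathrm i\theta_t\Gamma_{I_t}}.
$$
If $\Gamma_I$ commutes with $\Gamma_{I_t}$, its expectation does not change. Otherwise
$$
\omega_{t+1}(\Gamma_I)=\cos(2\theta_t)\,\omega_t(\Gamma_I)+\sin(2\theta_t)\,\omega_t(\mathrm i\Gamma_I\Gamma_{I_t}).
$$
Given the ordering, $M_t(I)=\kappa^{-k_t(I)}\omega_t(\Gamma_I)$ is therefore a martingale starting at $\mu_I$. Its increments satisfy
$$
\mathbb E\|M_{t+1}-M_t\|_2^2\le\frac C{N^2}\,\mathbb E\sum_I\omega_t(\Gamma_I)^2+\frac CN\,\mathbb E\sum_{I:\,|I\cap I_t|\text{ odd}}|\omega_t(\Gamma_{I\triangle I_t})|^2.
$$
By (3.1), the first sum is $O(n^2)$.

Given the past, $I_t$ is uniform on at least $m/2$ quartets. A six-element set is the symmetric difference of $O(n)$ pairs of quartets, and a two-element set of $O(n^3)$ pairs. By (3.1) again, the second sum has conditional mean at most
$$
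\frac Cm\,(n\cdot n^3+n^3\cdot n)=O(1).
$$
Thus $\mathbb E\|M_{t+1}-M_t\|_2^2\le C/N$. Orthogonality of martingale increments gives
$$
\sum_t\mathbb E\bigl(M_t(I_t)-\mu_{I_t}\bigr)^2\le Cm/N.
$$

Finally, given the ordering and the earlier angles, $\hat\mu_{I_t}$ has mean $M_t(I_t)$ and variance at most $C/N$. Summing over both batches proves the lemma. ∎
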